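# Linearized Wasserstein Barycenters with an Arbitrary Base: Stability, Estimation, and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear optimal transport (LOT) represents a probability measure by its Brenier map from a base measure, and linearized barycenters average these maps. We ask how much damage the worst base can do. Suppose that $\mu$ has a positive Lipschitz density on a convex body or, more generally, satisfies a measure contraction property. We prove that the LOT distance from $\mu$ to any measure $\nu$ on the body is at most $C\,\mathrm{TV}(\mu,\nu)^\alpha$, with the same $C$ and $\alpha>0$ for every absolutely continuous base. The transport maps need not be continuous, and $\mu$ need not be log-concave. This gives finite sample guarantees that hold for all bases at once. We also show that in dimension $d\ge2$ the worst-case distance can fail to be Lipschitz along a smooth curve of smooth positive densities. Thus the base-free Talagrand inequality for strongly log-concave measures does not extend to this class.

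## 1 Introduction

A convenient way to compute with data given as probability measures is to place them in a Hilbert space. Linear optimal transport [22, 15] fixes an absolutely continuous *base measure* $\mu_0$ and sends each measure $\mu$ to the optimal map $T_{\mu_0}^{\mu}\in L^2(\mu_0)$. Werenski, Mallery, Aeron and Murphy [23] build their *linear barycentric coding model* (LBCM) on this embedding. For references $\mu_1,\dots,\mu_m$ and weights $\lambda$ in the simplex $\Delta^m$, *synthesis* returns

$$\mu_\lambda=\Big(\sum_{i=1}^m\lambda_iT_{\mu_0}^{\mu_i}\Big)\#\mu_0. \tag{1}$$

*Analysis* of a measure $\eta$ minimizes $\lambda^TA\lambda$ over $\Delta^m$, where

$$A_{ij}=\big\langle T_{\mu_0}^{\mu_i}-T_{\mu_0}^{\eta},\;T_{\mu_0}^{\mu_j}-T_{\mu_0}^{\eta}\big\rangle_{L^2(\mu_0)}. \tag{2}$$

On the line, neither operation depends on the base. In higher dimensions both do. The experiments of [23] show reconstructions changing with the base, and its authors leave open which base is best. Their statistical guarantees assume two-sided Hessian bounds on the potentials, and the constants depend on $\mu_0$.

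We ask the opposite question: how bad can a base be? Could a poor choice place two nearly identical measures far apart, and give them a barycenter resembling neither? The relevant quantity is the following.

**Definition 1.** The *worst-case LOT metric* is

$$\overline W(\mu,\nu)\triangleq\sup_{\mu_0}\big\|T_{\mu_0}^{\mu}-T_{\mu_0}^{\nu}\big\|_{L^2(\mu_0)},$$

where $\mu_0$ ranges over all absolutely continuous probability measures on $\mathbb R^d$ with finite second moment.

The bases in this supremum may be arbitrarily thin, disconnected, or spread over any number of scales. Continuity of each individual embedding therefore gives no control of $\overline W$.

### 1.1 Summary of Contributions

1. Theorem 1 bounds $\overline W(\mu,\nu)$ by a power of the total variation distance, assuming regularity of $\mu$ alone. Consequently, on a class of uniformly positive and Lipschitz densities, all LOT metrics are bi-Hölder equivalent to $W_2$ with common constants.

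2. Section 4 shows that synthesis is uniformly stable under changes of both the references and the base. It also gives estimation rates for (1) and (2) that remain valid when the base is chosen after seeing the data.

3. For every $\gamma>1/2$, Theorem 2 constructs a smooth positive density and a smooth perturbation of size $\varepsilon$ with $\overline W\gtrsim\varepsilon^\gamma$. Proposition 2 shows that total variation cannot be replaced by $W_2$ in Theorem 1, and that upper and lower density bounds alone give no uniform estimate.

The proofs are collected in the Appendix.

## 2 Background

Throughout, $K\subset\mathbb R^d$ is a convex body with volume $|K|$ and diameter $D$, and $\mathcal P(K)$ is the set of probability measures on $K$. A *base* is any measure admitted in Definition 1. It need not be supported in $K$. We write $W_2$ for the 2-Wasserstein metric, $\mathrm{KL}$ for relative entropy, and $\mathrm{TV}(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$. The symbols $\lesssim$ and $\asymp$ hide positive multiplicative constants.

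By Brenier's theorem [4], for each base $\mu_0$ and each $\nu$ with finite second moment, there is a $\mu_0$-a.e. unique gradient of a convex function pushing $\mu_0$ to $\nu$. This is $T_{\mu_0}^\nu$. For a fixed base, $\nu\mapsto T_{\mu_0}^\nu$ is continuous from $\mathcal P(K)$ with the weak topology to $L^2(\mu_0)$ [21, Corollary 5.23].

### 2.1 Related Work

Quantitative stability of $\nu\mapsto T_{\mu_0}^\nu$ has mostly been studied for a fixed regular base [10, 2, 15, 7, 12]. For the uniform base on a convex body, a recent preprint obtains the sharp exponent $1/3$ [18]. Such estimates need a condition on the base, since Letrouit [11] constructs a base for which no Hölder estimate holds over all targets. We place the hypothesis on one target instead, and measure the perturbation in total variation. Table 1 compares these regimes.

| Source | Base | Condition at $\mu$ | Order of the LOT bound |
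|---|---|---|---|
| [10] | fixed | $T_{\mu_0}^\mu$ Lipschitz | $W_2^{1/2}$ |
| [7] | density bounded above and below on a convex body | none | $W_2^{1/6}$ |
| [18] | uniform on a convex body | none | $W_2^{1/3}$ |
| consequence of [1] | arbitrary | strongly log-concave | $\mathrm{KL}^{1/2}$ |
| Theorem 1 | arbitrary | regular (Definition 2) | $\mathrm{TV}^\alpha$ |

*Table 1: Stability of the LOT embedding for targets in a fixed compact set.*

The closest earlier estimate that is uniform in the base comes from convexity. If $\mu$ is $c$-strongly log-concave, then $\mathrm{KL}(\cdot\,|\,\mu)$ is $c$-convex along generalized geodesics [1, Chapter 9]. Since it is minimized at $\mu$, this gives a form of Talagrand's inequality [20]:

$$c\,\overline W(\mu,\nu)^2\le 2\,\mathrm{KL}(\nu\,|\,\mu). \tag{3}$$

We know of no earlier base-free estimate for general smooth positive densities, even a qualitative one.

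Knothe–Rosenblatt couplings are limits of LOT couplings with increasingly thin bases [5]. Their continuity in total variation, for a fixed coordinate system, was proved in [3]. The dependence of LOT couplings on the base is also discussed in [8].

Our proof borrows its iteration from Mooney's approach [16] to the Krylov–Safonov theorem and Lin's $W^{2,\varepsilon}$ estimate [13]. Mooney enlarges contact sets using convex envelopes, without a covering argument. We replace his paraboloids by one of the Brenier potentials, and Lebesgue measure by the Monge–Ampère measure of that potential. This removes the need for uniform ellipticity. Envelopes of weighted differences of potentials also appear in pluripotential theory [6].

## 3 Properties of the Worst-Case Metric

As a supremum of metrics, $\overline W$ is a metric on $\mathcal P(K)$, and $W_2\le\overline W\le D$. It controls how far the base can move a barycenter.

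**Proposition 1.** *Let $\mu,\nu\in\mathcal P(K)$, with $\mu$ absolutely continuous. Let $\mathcal M$ be the set of midpoints $(\frac12T_{\mu_0}^\mu+\frac12T_{\mu_0}^\nu)\#\mu_0$ over all bases. Then*

$$\frac{\overline W(\mu,\nu)^2-W_2(\mu,\nu)^2}{8D}\le\operatorname{diam}_{W_2}\mathcal M\le\overline W(\mu,\nu).$$

Our regularity condition limits how quickly a density can decrease along a segment.

**Definition 2.** Let $N\ge0$. A measure $\mu\in\mathcal P(K)$ is *$N$-regular* if it has a density $\rho$ with

$$\rho\big((1-s)y+sp\big)\ge(1-s)^N\rho(y)\qquad\text{for all }y,p\in K,\ s\in[0,1).$$

This is a density form of the measure contraction property $\mathrm{MCP}(0,d+N)$ [17, 19]. It holds in the following cases:

- $\rho$ is constant, with $N=0$.
- $\log\rho$ is $\Lambda$-Lipschitz, with $N=\Lambda D$. This includes every positive Lipschitz density on $K$, whatever its number of modes.
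- $\rho$ is the $N$th power of a nonnegative concave function. Such densities may vanish on $\partial K$.

A normalized product of regular densities is regular, and the parameters add.

**Theorem 1.** *For every $d\ge1$ and $N\ge0$ there are $C,\alpha>0$ with the following property. If $\mu\in\mathcal P(K)$ is $N$-regular, then for every $\nu\in\mathcal P(K)$,*

$$\overline W(\mu,\nu)\le C\,D\,\mathrm{TV}(\mu,\nu)^\alpha .$$

*One may take*

$$C=\sqrt{13\cdot2^{d+N}},\qquad \alpha=\frac{(3+3N/d)^{-d}}{3d(N+1)} .$$

To describe the proof, let $\varphi$ and $\tilde\varphi$ be the potentials from the base to $\mu$ and $\nu$. Let $E_t$ be the set where $(1+t)\tilde\varphi-\varphi$ touches its convex envelope. On $E_t$ the two maps differ by at most $tD$. We show that passing from $t$ to $3t$ captures a fixed fraction of the complement of $E_t$, up to an error governed by $\mathrm{TV}(\mu,\nu)$. The density of the base appears in both Jacobian equations and cancels.

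Below, $C$ and $\alpha$ always denote these explicit constants.

**Corollary 1.** *Let $\mu,\nu\in\mathcal P(K)$ have $L$-Lipschitz densities bounded below by $c>0$, and put $N=LD/c$. For every base $\mu_0$,*

$$W_2(\mu,\nu)\le\big\|T_{\mu_0}^\mu-T_{\mu_0}^\nu\big\|_{L^2(\mu_0)}\le CD\,\big(L|K|\,W_2(\mu,\nu)\big)^{\alpha/2}.$$

## 4 Synthesis and Analysis with an Arbitrary Base

Because Theorem 1 holds for every base, it can be applied to the common part of two different bases. This lets us perturb the base together with the references.

**Corollary 2.** *Let $\mu_1,\dots,\mu_m\in\mathcal P(K)$ be $N$-regular, let $\tilde\mu_1,\dots,\tilde\mu_m\in\mathcal P(K)$, and let $\mu_0,\tilde\mu_0$ be bases. Suppose that $\mathrm{TV}(\mu_i,\tilde\mu_i)\le\varepsilon$ for $i=0,\dots,m$. Then the barycenters (1) of the two families satisfy*

$$W_2(\mu_\lambda,\tilde\mu_\lambda)\le4CD\,\varepsilon^\alpha\qquad\text{for all }\lambda\in\Delta^m .$$

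### 4.1 Plug-in Estimation

Suppose that $\mu_1,\dots,\mu_m$ and $\eta$ are each observed through $n$ independent samples. Partition $K$ by a cubic grid of side $n^{-1/(d+2)}$, and spread the empirical mass of each piece uniformly over that piece. Call the resulting histograms $\hat\mu_i$ and $\hat\eta$. Substituting them into (1) and (2) gives $\hat\mu_\lambda$ and $\hat A$.

**Corollary 3.** *Suppose that $\mu_1,\dots,\mu_m,\eta\in\mathcal P(K)$ have $L$-Lipschitz densities bounded below by $c>0$, and put $N=LD/c$. There is a random variable $Z_n$ with $\mathbb EZ_n\lesssim n^{-\alpha/(d+2)}$ such that, simultaneously for all bases and all $\lambda\in\Delta^m$,*

$$W_2(\mu_\lambda,\hat\mu_\lambda)\le Z_n,\qquad \max_{i,j}|A_{ij}-\hat A_{ij}|\le4DZ_n .$$

*The implicit constant depends only on $K,L,c$ and $m$.*

**Remark 1.** This rate is slower than those of [23]. In exchange, it needs no assumption on the potentials and allows a data-dependent base. Recovering $\lambda$ from $\hat A$ still requires a spectral gap for $A$, as in [23, Corollary 1], and that gap may depend on the base.

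## 5 Limits of Base-Free Stability

For strongly log-concave $\mu$, inequality (3) makes $\overline W$ Lipschitz under smooth perturbations of the density. This suggests that the loss in Theorem 1 might come only from rough perturbations.

**Question 1.** Let $\rho$ be a smooth positive density on $K$, and let $f$ be smooth with integral zero. Is $\overline W(\rho,\rho+\varepsilon f)=O(\varepsilon)$?

The answer is no, already on a square.

**Theorem 2.** *Let $d\ge2$, $K=[0,1]^d$ and $\gamma>1/2$. There are a positive density $\rho\in C^\infty(K)$ and a function $f\in C^\infty(K)$ with integral zero such that*

$$\overline W(\rho,\rho+\varepsilon f)\gtrsim\varepsilon^\gamma\qquad\text{for all sufficiently small }\varepsilon>0 .$$

Here $\mathrm{KL}(\rho+\varepsilon f\,|\,\rho)=O(\varepsilon^2)$. So for $\gamma<1$, inequality (3) fails at $\rho$ with every positive constant.

In the construction, the base forces the target to be cut into a nested sequence of ever thinner triangles. Each cut halves the mass of the remaining triangle. If the density is small in the middle, a cut removes only a small part of the imbalance between the two ends of the triangle. The relative imbalance then grows geometrically.

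The next result concerns the two hypotheses of Theorem 1.

**Proposition 2.** *Let $d\ge2$ and $K=[0,1]^d$.*

1. *If $\mu$ is uniform on $K$, and $\nu\in\mathcal P(K)$ is supported on finitely many points with distinct first coordinates, then $\overline W(\mu,\nu)^2\ge1/12$.*
2. *For every integer $k\ge8$ there are $\mu,\nu\in\mathcal P(K)$ with densities in $[1/4,9/4]$ such that $\mathrm{TV}(\mu,\nu)=1/k$ and $\overline W(\mu,\nu)^2\ge1/32$.*

Part 1 applies almost surely to empirical measures of every size, so the histograms in Corollary 3 cannot be replaced by empirical measures. Part 2 shows that the density bounds of [23, Assumption 1] give no modulus of continuity on their own. In both cases Proposition 1 shows that the base moves the midpoint by a fixed amount, even as $W_2(\mu,\nu)\to0$.

## 6 Conclusion

No base can separate a regular measure from its small perturbations in total variation, although the worst base can amplify them by a power. We do not claim that the exponent in Theorem 1 is sharp, and we do not know whether it can be chosen independently of $N$.

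We also leave open the qualitative statement for rough densities.

**Question 2.** If $\mu\in\mathcal P(K)$ is absolutely continuous and $\nu_j\in\mathcal P(K)$ converge to $\mu$ in total variation, must $\overline W(\mu,\nu_j)\to0$?

The answer is yes for a generic density. Indeed, the continuity points of a map between metric spaces form a $G_\delta$ set, and regular densities are dense among probability densities in $L^1(K)$.

## References

[1] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.

[2] R. Berman. Convergence rates for discretized Monge–Ampère equations and quantitative stability of optimal transport. *Found. Comput. Math.* 21, 2021.

[3] V. Bogachev, A. Kolesnikov, K. Medvedev. Triangular transformations of measures. *Sb. Math.* 196, 2005.

[4] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44, 1991.

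[5] G. Carlier, A. Galichon, F. Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. *SIAM J. Math. Anal.* 41, 2010.

[6] T. Darvas, E. Di Nezza, C. H. Lu. The metric geometry of singularity types. *J. Reine Angew. Math.* 771, 2021.

[7] A. Delalande, Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.* 172, 2023.

[8] L. De Lara, L. Ganassali. What is a good matching of probability measures? A counterfactual lens on transport maps. arXiv:2509.16027.

[9] A. Figalli. *The Monge–Ampère Equation and Its Applications*. EMS, 2017.

[10] N. Gigli. On Hölder continuity-in-time of the optimal transport map towards measures along a curve. *Proc. Edinb. Math. Soc.* 54, 2011.

[11] C. Letrouit. Unstable optimal transport maps. Preprint, 2025.

[12] C. Letrouit, Q. Mérigot. Gluing methods for quantitative stability of optimal transport maps. Preprint, 2024.

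[13] F.-H. Lin. Second derivative $L^p$-estimates for elliptic equations of nondivergent type. *Proc. Amer. Math. Soc.* 96, 1986.

[14] R. McCann. A convexity principle for interacting gases. *Adv. Math.* 128, 1997.

[15] Q. Mérigot, A. Delalande, F. Chazal. Quantitative stability of optimal transport maps and linearization of the 2-Wasserstein space. *AISTATS*, 2020.

[16] C. Mooney. A proof of the Krylov–Safonov theorem without localization. *Comm. Partial Differential Equations* 44, 2019.

[17] S. Ohta. On the measure contraction property of metric measure spaces. *Comment. Math. Helv.* 82, 2007.

[18] OpenAI. Sharp one-third stability of Brenier maps. Preprint, github.com/openai/math, 2026.

[19] K.-T. Sturm. On the geometry of metric measure spaces II. *Acta Math.* 196, 2006.

[20] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 1996.

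[21] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[22] W. Wang, D. Slepčev, S. Basu, J. Ozolek, G. Rohde. A linear optimal transportation framework for quantifying and visualizing variations in sets of images. *Int. J. Comput. Vis.* 101, 2013.

[23] M. Werenski, B. Mallery, S. Aeron, J. M. Murphy. Linearized Wasserstein barycenters: synthesis, analysis, representational capacity, and applications. arXiv:2410.23602.

## Appendix A: Proofs from Section 3

### A.1 Proof of Proposition 1

Every element of $\mathcal M$ lies within $\overline W(\mu,\nu)/2$ of $\mu$, which gives the upper bound.

For the lower bound, place the origin in $K$. By the parallelogram identity, the midpoint with base $\mu_0$ has second moment

$$\frac12\int|y|^2\,d(\mu+\nu)-\frac14\big\|T_{\mu_0}^\mu-T_{\mu_0}^\nu\big\|^2_{L^2(\mu_0)} .$$

For $\mu_0=\mu$ the last norm equals $W_2(\mu,\nu)$. Hence second moments vary over $\mathcal M$ by at least $(\overline W^2-W_2^2)/4$. The claim follows because $|y|^2$ is $2D$-Lipschitz on $K$. ∎

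### A.2 Proof of Theorem 1

For a convex function $f:\mathbb R^d\to\mathbb R$, let $\mathsf M_f(B)=|\partial f(B)|$ be its Monge–Ampère measure. We use four standard facts.

- **(F1)** If $g$ is also convex, then $\mathsf M_{f+g}\ge\mathsf M_f$ [9, Chapter 2].
- **(F2)** The function $f$ has a second-order Taylor expansion almost everywhere. The absolutely continuous part of $\mathsf M_f$ has density $\det\nabla^2f$ [14, Section 4].
- **(F3)** If two differences of convex functions agree on a Borel set, their gradients and Hessians agree almost everywhere on it. This follows by comparing Taylor expansions at density points.
- **(F4)** For positive semidefinite matrices, $\det^{1/d}(P+Q)\ge\det^{1/d}P+\det^{1/d}Q$.

Fix a base $\mu_0$ and an $N$-regular $\mu$ with density $\rho$. Until the last paragraph of the proof, assume that $\nu\neq\mu$ has a density $\tilde\rho$ which is positive almost everywhere on $K$. Put

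$$\varepsilon=\mathrm{TV}(\mu,\nu),\qquad \delta=\frac1{|K|}\int_K\Big(1-\frac{\tilde\rho}{\rho}\Big)_+dy>0 .$$

**Lemma 1.** *We have $\rho>0$ on $\operatorname{int}K$, $\ \rho\le2^{d+N}/|K|$, and $\delta\le(d+1)\,\varepsilon^{1/(N+1)}$.*

*Proof.* For $y\in K$, regularity gives $\rho\ge2^{-N}\rho(y)$ on $\frac12y+\frac12K$. Integrating over this set proves the upper bound on $\rho$.

Choose $y_0\in K$ with $\rho(y_0)\ge1/|K|$. For $r\in(0,1]$, we have $\rho\ge r^N/|K|$ on $ry_0+(1-r)K$. These sets cover $\operatorname{int}K$, and the complement of each in $K$ has volume at most $dr|K|$. Since $\int(\rho-\tilde\rho)_+=\varepsilon$, we get $\delta\le dr+r^{-N}\varepsilon$. Take $r=\varepsilon^{1/(N+1)}$. ∎

**The potentials.** Let $\psi,\tilde\psi$ be convex functions with $\nabla\psi\#\mu=\nabla\tilde\psi\#\nu=\mu_0$. Both are finite on $\operatorname{int}K$. Define on all of $\mathbb R^d$

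$$\varphi(x)=\sup_{y\in\operatorname{int}K}\{\langle x,y\rangle-\psi(y)\},\qquad \tilde\varphi(x)=\sup_{y\in\operatorname{int}K}\{\langle x,y\rangle-\tilde\psi(y)\}.$$

These are finite convex functions with subgradients in $K$. The functions $\psi,\tilde\psi$ are bounded below on $\operatorname{int}K$ and bounded above on its compact subsets. Writing $h_K$ for the support function of $K$, it follows that

$$\varphi(x)=h_K(x)+o(|x|),\qquad\tilde\varphi(x)=h_K(x)+o(|x|)\qquad\text{as }|x|\to\infty. \tag{4}$$

By convex duality, $\mathsf M_{\tilde\varphi}$ is the image under $\nabla\tilde\psi$ of Lebesgue measure on $K$. Since $\tilde\rho>0$ almost everywhere, $\mathsf M_{\tilde\varphi}$ has the same null sets as $\mu_0$. In particular it is absolutely continuous, and $\nabla\tilde\varphi(\nabla\tilde\psi(y))=y$ for almost every $y\in K$. The same statements hold for $\varphi$. Thus $\nabla\varphi=T_{\mu_0}^\mu$, $\nabla\tilde\varphi=T_{\mu_0}^\nu$, and by (F2),

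$$d\mu_0=\rho(\nabla\varphi)\det\nabla^2\varphi\,dx=\tilde\rho(\nabla\tilde\varphi)\det\nabla^2\tilde\varphi\,dx. \tag{5}$$

We will measure sets with the probability measure

$$\omega=\frac{\mathsf M_{\tilde\varphi}}{|K|}=\frac{\det\nabla^2\tilde\varphi}{|K|}\,dx .$$

Its image under $\nabla\tilde\varphi$ is uniform on $K$. Hence the function $e=(1-\tilde\rho/\rho)_+\circ\nabla\tilde\varphi$ satisfies

$$0\le e\le1,\qquad\int e^d\,d\omega\le\delta. \tag{6}$$

For every Borel set $B$, Lemma 1 also gives

$$\mu_0(B)=\nu\big((\nabla\tilde\psi)^{-1}B\big)\le\varepsilon+2^{d+N}\omega(B). \tag{7}$$

**The contact sets.** For $t>0$, let

$$G_t=(1+t)\tilde\varphi-\varphi,$$

let $\Gamma_t$ be the largest convex minorant of $G_t$, and let $E_t=\{\Gamma_t=G_t\}$.

**Lemma 2.** *The function $\Gamma_t$ is finite and its subgradients lie in $tK$. Almost everywhere on $E_t$ we have $\nabla G_t\in tK$ and $\nabla^2G_t\succeq0$. Moreover,*

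$$\int_{E_t}\det\nabla^2G_t\,dx\ge t^d|K| .$$

*Proof.* By (4), $G_t=th_K+o(|x|)$. For $p\in\operatorname{int}K$, the function $G_t-t\langle p,\cdot\rangle$ therefore tends to infinity and attains its minimum at some point $x$. An affine minorant of slope $tp$ touches $G_t$ there. So $\Gamma_t$ is finite, $x\in E_t$, and $tp\in\partial\Gamma_t(x)$. This proves

$$\mathsf M_{\Gamma_t}(E_t)\ge t^d|K|.$$

The bound $\Gamma_t\le th_K+o(|x|)$ forces every subgradient of $\Gamma_t$ into $tK$.

The convex function $\Gamma_t+\varphi$ lies below $(1+t)\tilde\varphi$, with equality on $E_t$. Thus $\partial(\Gamma_t+\varphi)(x)\subset(1+t)\partial\tilde\varphi(x)$ for $x\in E_t$. By (F1), on Borel subsets of $E_t$,

$$\mathsf M_{\Gamma_t}\le\mathsf M_{\Gamma_t+\varphi}\le(1+t)^d\,\mathsf M_{\tilde\varphi}.$$

So $\mathsf M_{\Gamma_t}$ is absolutely continuous on $E_t$. The remaining claims follow from (F2) and (F3). ∎

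At almost every point of $E_t$, the vector $p=\nabla G_t/t$ lies in $K$ and satisfies

$$\nabla\tilde\varphi=\frac{\nabla\varphi+tp}{1+t},\qquad |\nabla\varphi-\nabla\tilde\varphi|=t\,|\nabla\tilde\varphi-p|\le tD. \tag{8}$$

It therefore suffices to show that $E_t$ is large. We first bound the integrand in Lemma 2.

**Lemma 3.** *Almost everywhere on $E_t$,*

$$\det\nabla^2G_t\le\big((1+N/d)\,t+e\big)^d\det\nabla^2\tilde\varphi .$$

*Proof.* By Lemma 2 and (F4),

$${\det}^{1/d}\nabla^2G_t\le(1+t)\,{\det}^{1/d}\nabla^2\tilde\varphi-{\det}^{1/d}\nabla^2\varphi. \tag{9}$$

This proves the claim where $\det\nabla^2\tilde\varphi=0$.

At almost every other point, the densities in (5) are positive. By (8) and regularity with $s=t/(1+t)$, we have $\rho(\nabla\tilde\varphi)\ge(1+t)^{-N}\rho(\nabla\varphi)$. So (5) gives

$$\frac{\det\nabla^2\varphi}{\det\nabla^2\tilde\varphi}=\frac{\tilde\rho(\nabla\tilde\varphi)}{\rho(\nabla\varphi)}\ge(1+t)^{-N}(1-e).$$

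The $d$th root of the right side is at least $1-Nt/d-e$. Substitute this into (9). ∎

The next lemma adapts Mooney's growth step. Put

$$a(t)=\omega(\mathbb R^d\setminus E_t),\qquad\theta=(3+3N/d)^{-d}\le\tfrac13 .$$

**Lemma 4.** *The function $a$ is nonincreasing, and*

$$a(3t)\le\max\{(1-\theta)\,a(t),\ \delta\,t^{-d}\}.$$

*Proof.* For $t'>t$, the function $\Gamma_t+(t'-t)\tilde\varphi$ is a convex minorant of $G_{t'}$ which equals $G_{t'}$ on $E_t$. Hence $E_t\subset E_{t'}$.

Let $H=\Gamma_t+2t\tilde\varphi$. Its subgradients lie in $tK+2tK=3tK$. By (F2) and Lemma 2,

$$\int_{\mathbb R^d}\det\nabla^2H\le(3t)^d|K|\le\int_{E_{3t}}\det\nabla^2G_{3t}.$$

By (F3), the two integrands agree almost everywhere on $E_t$. Subtract this common finite part and use $\nabla^2H\succeq2t\nabla^2\tilde\varphi$ to obtain

$$(2t)^d\int_{\mathbb R^d\setminus E_t}\det\nabla^2\tilde\varphi\le\int_{E_{3t}\setminus E_t}\det\nabla^2G_{3t}.$$

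Lemma 3 then gives

$$(2t)^d\,a(t)\le\int_{E_{3t}\setminus E_t}\big(\theta^{-1/d}\,t+e\big)^d\,d\omega .$$

By the triangle inequality in $L^d(\omega)$ and (6),

$$2t\,a(t)^{1/d}\le\theta^{-1/d}\,t\,\big(a(t)-a(3t)\big)^{1/d}+\delta^{1/d}.$$

If $a(t)\ge\delta t^{-d}$, this yields $a(t)-a(3t)\ge\theta a(t)$. Otherwise $a(3t)\le a(t)<\delta t^{-d}$. ∎

*Proof of Theorem 1.* Let $t_j=3^j\delta^{1/d}$. Since $a\le1$ and $3^{-d}\le1-\theta$, Lemma 4 and induction give $a(t_j)\le(1-\theta)^{j-1}$ for all $j\ge0$.

Define $\beta$ by $3^{-\beta}=1-\theta$. Then $2\theta/3\le\beta<1$ and $9^\beta\le3$. By monotonicity of $a$,

$$a(t)\le3\,\big(\delta^{1/d}/t\big)^\beta\qquad\text{for all }t>0 .$$

Combining this with (7) and (8), we get

$$\mu_0\big(|T_{\mu_0}^\mu-T_{\mu_0}^\nu|>tD\big)\le\varepsilon+3\cdot2^{d+N}\delta^{\beta/d}\,t^{-\beta}.$$

Both maps take values in $K$, so integrating against $2t\,dt$ over $(0,1)$ gives

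$$\big\|T_{\mu_0}^\mu-T_{\mu_0}^\nu\big\|_{L^2(\mu_0)}^2\le D^2\big(\varepsilon+6\cdot2^{d+N}\delta^{\beta/d}\big).$$

By Lemma 1, $\delta^{\beta/d}\le2\varepsilon^{\beta/(d(N+1))}\le2\varepsilon^{2\alpha}$. The right side is therefore at most $C^2D^2\varepsilon^{2\alpha}$.

Finally, let $\nu\in\mathcal P(K)$ be arbitrary. Let $\Pi_j$ be the Markov kernel sending $y$ to $(1-1/j)y+U/j$, where $U$ is uniform on $K$. Put

$$\nu_j=(1-1/j)\,\Pi_j\nu+\mu/j .$$

These measures have almost everywhere positive densities on $K$ and converge weakly to $\nu$. Markov kernels contract total variation, and $\Pi_j\mu\to\mu$ in total variation because $\mu$ has a density. Hence $\limsup_j\mathrm{TV}(\mu,\nu_j)\le\mathrm{TV}(\mu,\nu)$. For our fixed base, $T_{\mu_0}^{\nu_j}\to T_{\mu_0}^\nu$ in $L^2(\mu_0)$, so the estimate passes to $\nu$. Taking the supremum over bases completes the proof. ∎

### A.3 Proof of Corollary 1

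The pair $(T_{\mu_0}^\mu,T_{\mu_0}^\nu)$ couples $\mu$ and $\nu$, which gives the first inequality.

The difference $f$ of the two densities is $2L$-Lipschitz. Hence

$$\int_Kf^2=\int f\,d(\mu-\nu)\le2L\,W_2(\mu,\nu),$$

and Cauchy–Schwarz gives $\mathrm{TV}(\mu,\nu)^2\le L|K|\,W_2(\mu,\nu)$. The logarithm of the density of $\mu$ is $(L/c)$-Lipschitz, so Theorem 1 applies. ∎

## Appendix B: Proofs from Section 4

### B.1 Proof of Corollary 2

We may assume $\varepsilon<1$. Let $\sigma$ be the normalization of $\mu_0\wedge\tilde\mu_0$. It is a base, and it lies within total variation $\varepsilon$ of both $\mu_0$ and $\tilde\mu_0$.

The maps $T_i=T_{\mu_0}^{\mu_i}$ and $\tilde T_i=T_{\tilde\mu_0}^{\tilde\mu_i}$ are gradients of convex functions. They are therefore the Brenier maps from $\sigma$ to $T_i\#\sigma$ and $\tilde T_i\#\sigma$. These two measures lie within total variation $\varepsilon$ and $2\varepsilon$ of $\mu_i$, respectively. Comparing each map with $T_\sigma^{\mu_i}$ by Theorem 1, we get

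$$\|T_i-\tilde T_i\|_{L^2(\sigma)}\le3CD\varepsilon^\alpha .$$

Now couple $\mu_0$ and $\tilde\mu_0$ diagonally on their common part, and arbitrarily on the remaining mass, which is at most $\varepsilon$. Pushing this coupling forward gives

$$W_2(\mu_\lambda,\tilde\mu_\lambda)\le3CD\varepsilon^\alpha+D\sqrt\varepsilon\le4CD\varepsilon^\alpha. \qquad ∎$$

### B.2 Proof of Corollary 3

Let $h=n^{-1/(d+2)}$. Averaging an $L$-Lipschitz density over the grid pieces changes it by $O(h)$ in $L^1$. There are $O(h^{-d})$ pieces, so by Cauchy–Schwarz the expected $\ell^1$ error of their empirical masses is $O((nh^d)^{-1/2})=O(h)$.

Let $\xi_n$ be the largest of the $m+1$ total variation errors. Then $\mathbb E\xi_n\lesssim h$. Put $Z_n=CD\xi_n^\alpha$, so that Jensen's inequality gives $\mathbb EZ_n\lesssim h^\alpha$.

By Theorem 1, for every base, each estimated map lies within $Z_n$ of the true map in $L^2(\mu_0)$. Averaging gives the synthesis bound. Each factor in (2), true or estimated, has norm at most $D$, and estimation changes it by at most $2Z_n$. This gives the bound on $A-\hat A$. ∎

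## Appendix C: Proofs from Section 5

Our main tool for lower bounds is that any finite sequence of cuts can be realized as a limit of bases.

**Lemma 5.** *Let $\mu,\nu\in\mathcal P(K)$ be absolutely continuous. For $j=0,\dots,n$, let $H_j$ be a closed half-space and let $\tilde H_j$ be a translate of it. Put*

$$R_j=K\cap H_0\cap\dots\cap H_j,\qquad\tilde R_j=K\cap\tilde H_0\cap\dots\cap\tilde H_j,$$

*and suppose that $\mu(R_j)=\nu(\tilde R_j)$ for all $j$. Suppose also that the cells*

$$K\setminus R_0,\quad R_0\setminus R_1,\quad\dots,\quad R_{n-1}\setminus R_n,\quad R_n$$

*have positive $\mu$-masses $q_0,\dots,q_{n+1}$. Let $c_0,\dots,c_{n+1}$ be their $\mu$-centroids, and define $\tilde c_j$ likewise from $\nu$ and the sets $\tilde R_j$. Then*

$$\overline W(\mu,\nu)^2\ge\sum_{j=0}^{n+1}q_j\,|c_j-\tilde c_j|^2 .$$

*Proof.* Let $v_j$ be the outer unit normal of $H_j$, and put $v_{n+1}=0$. For small $r>0$, the balls $B_j$ with centers $r^jv_j$ and radius $r^{n+1}$ are disjoint. Take the base which spreads mass $q_j$ uniformly on $B_j$.

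Let $\sigma_j^r$ be the image of the mass on $B_j$ under the Brenier map to $\mu$. Let $(\sigma_j)$ be any weak limit point of $(\sigma_j^r)$ as $r\to0$. Then $\sum_j\sigma_j=\mu$, and $\sigma_j$ has mass $q_j$.

For $j<k$, we have $r^{-j}(x-x')\to v_j$ uniformly over $x\in B_j$ and $x'\in B_k$. Monotonicity of Brenier maps therefore implies

$$\langle v_j,y-y'\rangle\ge0\qquad\text{for }y\in\operatorname{supp}\sigma_j,\ y'\in\operatorname{supp}\sigma_k .$$

Since $\mu$ gives no mass to hyperplanes, induction on $j$ shows that $\sigma_j$ is the restriction of $\mu$ to the $j$th cell. Hence the mean of the Brenier map on $B_j$ tends to $c_j$. The same argument applies to $\nu$. Jensen's inequality on each ball completes the proof. ∎

### C.1 Proof of Theorem 2

We work in $[0,1]^2$ with coordinates $(z,w)$. For $d>2$, take the densities and the cuts to be independent of the other coordinates.

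Choose $\kappa\in(1/2,1)$ with

$$\gamma=\frac1{2\log_2(2\kappa)},$$

and put $b=\kappa/(1+\kappa)\in(1/3,1/2)$. Let $g$ be a smooth positive density on $[0,1]$ giving mass $b$ to each of $[0,1/3]$ and $[2/3,1]$. Let $\mu$ have density $\rho(z,w)=g(z)$. All implicit constants below are independent of $j$ and $\varepsilon$.

**The cuts for $\mu$.** For $j\ge0$, define

$$\ell_j(z)=\begin{cases}2^{-j-1}z,&j\text{ even},\\2^{-j-1}(1-z),&j\text{ odd},\end{cases}\qquad H_j=\{w\le\ell_j(z)\}.$$

For $j\ge1$, the set $R_j$ is the triangle $\{0\le w\le\min(\ell_{j-1},\ell_j)\}$, and $\mu(R_j)\asymp2^{-j}$.

The minimum equals $\ell_j$ on an interval $I_j$, which is $[0,2/3]$ for even $j$ and $[1/3,1]$ for odd $j$. Let $J_j=[0,1]\setminus I_j$. The $g$-masses of $I_j$ and $J_j$ are $1-b$ and $b$.

Shift the two upper sides of the triangle by setting

$$R_j(u,v)=K\cap\{w\le\min(\ell_{j-1}+u,\ \ell_j+v)\}.$$

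For $|u|,|v|\le1/2$, and for $F(z)=1$ or $F(z)=z$,

$$\int_{R_j(u,v)}F\,d\mu-\int_{R_j}F\,d\mu=u\int_{J_j}Fg+v\int_{I_j}Fg+O\big(2^j(u^2+v^2)\big). \tag{10}$$

Indeed, the height of the triangle changes by exactly $u$ on $J_j$ and $v$ on $I_j$, except within distance $O(2^j(|u|+|v|))$ of the $z$-coordinates of its vertices. It changes by at most $|u|+|v|$ everywhere.

Fix $\kappa'\in(1/2,\kappa)$ and a sufficiently small $c_0>0$. Suppose that $2^j|u|\le c_0$. By (10) with $F=1$ and the intermediate value theorem, there is $v$ such that

$$\mu(R_j(u,v))=\mu(R_j),\qquad v=-\kappa u\big(1+O(2^j|u|)\big),\qquad\kappa'|u|\le|v|\le|u| . \tag{11}$$

**The perturbation.** Let $f_+$ and $f_-$ be smooth probability densities, compactly supported in the interiors of $R_0\setminus R_1$ and $K\setminus R_0$, respectively. Put $f=f_+-f_-$, and let $\nu$ have density $\rho+\varepsilon f$. For small $\varepsilon$ there is $u_0=-\varepsilon+O(\varepsilon^2)$ with

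$$\nu\big(\{w\le\ell_0+u_0\}\big)=\mu(R_0).$$

As long as $2^j|u_{j-1}|\le c_0$, define $u_j$ to be the value $v$ given by (11) for $u=u_{j-1}$. The quantities $2^j|u_{j-1}|$ grow by a factor between $2\kappa'>1$ and $2$ at each step. So the construction stops at a last index $n$, where

$$c_0/2<2^n|u_{n-1}|\le c_0 .$$

By this geometric growth, the relative errors in (11) have sum $O(c_0)$. Hence $|u_{n-1}|\asymp\kappa^n\varepsilon$, which gives

$$(2\kappa)^n\varepsilon\asymp1,\qquad2^{-n}\asymp\varepsilon^{2\gamma}. \tag{12}$$

**The cuts for $\nu$.** Put $\tilde H_j=\{w\le\ell_j+u_j\}$. We claim that

$$\tilde R_j=R_j(u_{j-1},u_j)\qquad\text{for }1\le j\le n .$$

It suffices to check that $K\cap\tilde H_j\subset\tilde H_{j-2}$ for $j\ge2$. We have $\ell_{j-2}=4\ell_j\ge0$. By (11), the numbers $u_j$ and $u_{j-2}$ have the same sign, and $|u_j|\le|u_{j-2}|\le4|u_j|$.

- If $u_j>0$, the inclusion is immediate.
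- If $u_j<0$, then $\ell_{j-2}+u_{j-2}\ge4(\ell_j+u_j)\ge\ell_j+u_j$ wherever $\ell_j+u_j\ge0$.

This proves the claim. For small $\varepsilon$, the set $\tilde R_1$ misses the support of $f$, so $\nu=\mu$ on it. By (11), $\nu(\tilde R_j)=\mu(R_j)$ for all $j\le n$, and Lemma 5 applies.

**The last cell.** Let $\bar z_I$ and $\bar z_J$ be the means of $z$ under $g$ conditioned on $I_n$ and $J_n$. Their difference is bounded away from zero by a constant depending only on $g$. By (10) with $F=z$, together with (11) and $\kappa(1-b)=b$,

$$\int_{\tilde R_n}z\,d\nu-\int_{R_n}z\,d\mu=b\,u_{n-1}(\bar z_J-\bar z_I)+O(c_0|u_{n-1}|).$$

The constant in the error term does not depend on $c_0$. If $c_0$ was chosen small enough, the absolute value of this difference is therefore $\gtrsim|u_{n-1}|\asymp2^{-n}$.

Since $\mu(R_n)\asymp2^{-n}$, the centroids of the two last cells are a distance $\gtrsim1$ apart. Lemma 5 and (12) give

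$$\overline W(\mu,\nu)^2\gtrsim2^{-n}\asymp\varepsilon^{2\gamma}. \qquad ∎$$

### C.2 Proof of Proposition 2

*Part 1.* Let $\mu_0$ be uniform on $[0,1]\times[0,r]^{d-1}$. Then

$$T_{\mu_0}^\mu(x)=(x_1,x_2/r,\dots,x_d/r).$$

The map $T_{\mu_0}^\nu$ is constant on finitely many polyhedral cells, whose walls are normal to differences of atoms of $\nu$. These differences have nonzero first coordinate. Each wall therefore meets the support of $\mu_0$ over an $x_1$-interval of length $O(r)$.

Outside a set of mass $O(r)$, the map $T_{\mu_0}^\nu$ is thus a function of $x_1$ alone. But $x_2/r$ is independent of $x_1$ and has variance $1/12$. Letting $r\to0$ proves the claim.

*Part 2.* Split $K$ into $k$ slabs of equal width in the coordinate $y_1$. On slab $j$, let $\mu$ have density

$$1+\tfrac12(-1)^j\operatorname{sign}\big(y_2-\tfrac12\big).$$

Each slab has mass $1/k$, and the mean of $y_2$ on slab $j$ is $\frac12+\frac18(-1)^j$. Obtain $\nu$ by multiplying this density by $3/2$ on the first two slabs and by $1/2$ on the last two. Then $\mathrm{TV}(\mu,\nu)=1/k$, and both densities lie in $[1/4,9/4]$.

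Cut both measures perpendicularly to the first axis into $k$ cells of mass $1/k$. For $4\le j\le k-1$, the $j$th cell of $\mu$ is slab $j$, while the $j$th cell of $\nu$ is slab $j-1$. Their centroids differ by $1/4$ in the second coordinate. Lemma 5 gives

$$\overline W(\mu,\nu)^2\ge\frac{k-4}{16k}\ge\frac1{32}. \qquad ∎$$
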